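# Unavoidable Saddles in the Loss Landscapes of PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L_2$-regularized linear autoencoder uses $2mk$ parameters to learn the top $k$ principal directions of data in $\mathbb R^m$, and its loss has more than $\binom mk$ critical manifolds. We ask how far another architecture, regularizer or loss can reduce this number. We prove that every smooth, tame loss with $p$ parameters whose minima determine the top principal subspace has at least $(m^2/45p)^k$ distinct critical values on an open set of data. All but at most one of these come from strict saddles. The autoencoder is therefore optimal for its size up to a factor $2^{O(k)}$, and an example shows that a factor exponential in $k$ can be saved. We also find the exact optimum at the smallest possible $p$ and a sharper bound for rotation-invariant losses.

## 1 Introduction

Let $X$ be a centered data matrix with columns in $\mathbb R^m$, let $\Sigma=XX^\top$ have eigenvalues $\mu_1>\dots>\mu_m$, and fix $1\le k\le m/2$. A *principal subspace* is the span of $k$ eigenvectors of $\Sigma$. We write $V(\Sigma)$ for the top one.

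Kunin, Bloom, Goeva and Seed (2019) analyze the linear autoencoder (LAE) with loss
$$\mathcal L_\sigma(W_1,W_2)=\|X-W_2W_1X\|_F^2+\lambda\left(\|W_1\|_F^2+\|W_2\|_F^2\right),$$
where $W_1^\top,W_2\in\mathbb R^{m\times k}$. For $\lambda<\mu_m$, the columns of an optimal decoder span $V(\Sigma)$. There is one critical manifold for each set of at most $k$ principal directions, for a total of
$$\sum_{\ell\le k}\binom m\ell\le\left(\frac{em}{k}\right)^k.$$
They trace $\binom mk$ of these to the Grassmannian $\mathrm{Gr}_k(\mathbb R^m)$, on which every Morse function has at least that many critical points.

The parameter space of a network, however, is Euclidean, and its topology forces no saddles. Indeed, the loss $\|S\|_F^2-2\operatorname{tr}(S\Sigma)$ on symmetric matrices has one critical point, and that point determines $V(\Sigma)$. This loss uses $m(m+1)/2$ parameters. Could a better design have few critical points at the size of an LAE?

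We prove that it cannot. Stationarity imposes only $p$ linear conditions on the data, so a minimum for one data set survives as a critical point for many others. We construct a single data set on which exponentially many of these former minima survive together.

### 1.1 Related work

Baldi and Hornik (1989) found the critical points of the unregularized LAE. Following Kunin et al., Bao et al. (2020) and Oftadeh et al. (2020) did so for losses that recover ordered principal directions. Explicit Morse functions on real Grassmannians appear in Alexander (1971). Drusvyatskiy, Lee and Thomas (2015) and Friedman and Hoşten (2025) count critical points of given matrix problems, and Levin, Kileel and Boumal (2022) study how reparametrization affects critical points. We know of no earlier lower bound on the number of critical values that applies to all losses of a given size.

The closest bounds over all losses come from property elicitation. Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo and Waggoner (2021) bound the dimension of *convex* losses using affine flats of distributions on which a parameter stays stationary. Frongillo (2022) studies the elicitation of eigenvectors and eigenvalues. We borrow the flats from this literature. Its arguments find one flat that leaves a level set, which gives one unwanted critical point. Counting requires many flats through the same point.

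Lemma 3.2 below resembles the dimension count of Boumal, Voroninski and Bandeira (2016). Lemma A.1 is an argument of Flanders (1962).

### 1.2 Contributions

- In Section 2 we define a class of losses that includes smooth nonlinear networks, and we attach flats to their minima.
- In Section 3 we prove the lower bound. We also show that each forced critical point has at least as many descending directions as its counterpart on the Grassmannian.
- In Section 4 we sharpen the bound under rotation invariance. We then construct a loss that breaks this symmetry and has fewer critical values than the LAE.
- In Section 5 we discuss consequences and limitations.

## 2 PCA Losses

Let $\mathbb S$ be the space of symmetric $m\times m$ matrices with the trace inner product. For a subspace $W$, let $\mathbb S(W)$ consist of those with range in $W$.

A set or map is *tame* if it is definable in a fixed o-minimal expansion of the real field. This covers finite expressions in arithmetic operations, inequalities, $\exp$ and $\log$ (Wilkie, 1996), and hence networks with polynomial, sigmoid, tanh, softplus or softmax units. Appendix B lists the standard facts (T1)–(T4) that we use.

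**Definition 2.1.** A *PCA loss with $p$ parameters* is a function
$$\mathcal L(\theta;\Sigma)=b(\theta)+\langle A(\theta),\Sigma\rangle,\qquad\theta\in\Theta,\ \Sigma\in\Omega,$$
together with a tame *readout* $\pi:\Theta\to\mathrm{Gr}_k(\mathbb R^m)$. Here $\Theta\subset\mathbb R^p$ is open, $A$ and $b$ are tame and $C^2$, and $\Omega$ is a tame, convex, open set of positive definite matrices containing $I$. We require that, for a dense set of $\Sigma\in\Omega$ with distinct eigenvalues, a global minimizer exists and every global minimizer satisfies $\pi(\theta)=V(\Sigma)$.

We write $N(\mathcal L)$ for the largest $N$ such that $\mathcal L(\cdot\,;\Sigma)$ has at least $N$ distinct critical values for every $\Sigma$ in some nonempty open subset of $\Omega$.

The readout may be discontinuous, and $\Omega$ may be arbitrarily small. Since we count values, symmetries of the parameters do not inflate $N(\mathcal L)$. The loss $\mathcal L_\sigma$ with $\lambda<1$ is an example.

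### 2.1 Nonlinear models

The definition also covers losses that depend on higher moments of the data. Let $\ell(\theta;x)$ be any per-example loss, regularizer included, that is tame and $C^2$ in $\theta$. Suppose that on every finite centered data set with distinct covariance eigenvalues, the average loss attains its minimum and a fixed tame readout sends every minimizer to the top principal subspace.

Let $D=m(m+1)/2$, and choose $x_1,\dots,x_D$ so that the matrices $x_jx_j^\top$ form a basis of $\mathbb S$. After a linear transformation of these vectors, $\sum_jx_jx_j^\top=(D+1)I$. Put $x_0=0$. Let $\Omega$ be the open simplex with vertices $x_jx_j^\top$, and let $w_j(\Sigma)$ be its barycentric coordinates.

The distribution with mass $w_j(\Sigma)/2$ at each of $\pm x_j$ is centered and has covariance $\Sigma$. Its expected loss is affine in $\Sigma$. Rational weights are dense and correspond to finite data sets, so this is a PCA loss. For the same reason, our lower bounds are attained on finite data sets.

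### 2.2 Minima and flats

For intuition, take $m=2$, $k=1$ and $\mathcal L=-u^\top\Sigma u$ with $u=(\cos\theta,\sin\theta)$. The point $\theta=0$ is a minimum for $\operatorname{diag}(a,b)$ when $a>b$. It remains critical when $a<b$, although it then reads out the wrong line. Every PCA loss behaves in this way along certain affine subspaces.

Let $F(\Sigma)=\inf_\theta\mathcal L(\theta;\Sigma)$, a concave function. By (T1)–(T3), there is a dense open tame set $\Omega_0\subset\Omega$ on which:

- the eigenvalues are distinct and the requirement of Definition 2.1 holds;
- $F$ and a tame choice of minimizer $\theta(\Sigma)$ are $C^3$;
- $\nabla^2F$ has locally constant rank.

For $\Sigma\in\Omega_0$, call $\nabla F(\Sigma)$ the *slope* at $\Sigma$, and call
$$E(\Sigma)=\Sigma+\ker\nabla^2F(\Sigma)$$
the *flat* through $\Sigma$.

**Lemma 2.2.** Let $\Sigma\in\Omega_0$.

(a) The slope equals $A(\theta(\Sigma))$. Hence the set of slopes has dimension at most $p$, and $E(\Sigma)$ has codimension at most $p$.

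(b) The slope determines both $E(\Sigma)$ and $V(\Sigma)$.

(c) For every $\Sigma'\in E(\Sigma)$, the point $\theta(\Sigma)$ is critical for $\mathcal L(\cdot\,;\Sigma')$, and $V(\Sigma)$ is invariant under $\Sigma'$.

*Proof.* Put $\theta=\theta(\Sigma)$. The set $\mathcal K$ of matrices in $\Omega$ for which $\theta$ is a minimizer is convex. At any $\Sigma_1\in\mathcal K\cap\Omega_0$, the affine function $\mathcal L(\theta;\cdot)$ touches $F$ from above, so $\nabla F(\Sigma_1)=A(\theta)$. This proves (a).

Conversely, suppose $\Sigma_1\in\Omega_0$ has slope $A(\theta)$. Then $\mathcal L(\theta;\cdot)$ and $\mathcal L(\theta(\Sigma_1);\cdot)$ differ by a constant. Comparing them at $\Sigma$ and at $\Sigma_1$ shows that the constant is zero. So $\Sigma_1\in\mathcal K$ and $V(\Sigma_1)=\pi(\theta)=V(\Sigma)$.

Thus $\mathcal K\cap\Omega_0$ is a fiber of $\nabla F$. By the constant rank theorem, it is a manifold with tangent spaces $\ker\nabla^2F$. Since $\mathcal K$ is convex, this manifold is open in the affine hull of $\mathcal K$. That hull therefore equals $E(\Sigma_1)$ for every $\Sigma_1$ in the fiber, which proves (b).

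Both assertions in (c) are affine equations in $\Sigma'$. They hold on $\mathcal K\cap\Omega_0$, and hence on its affine hull. ∎

The matrices that leave a given $k$-plane invariant have codimension $k(m-k)$. So (a) and (c) show that the *excess*
$$q=p-k(m-k)$$
is nonnegative.

We say that $\Sigma'$ *inherits* a $k$-plane $V$ if $\Sigma'\in E(\Sigma)$ for some $\Sigma\in\Omega_0$ with $V(\Sigma)=V$.

**Lemma 2.3.** If every matrix in a nonempty open subset of $\Omega$ inherits at least $N$ planes, then $N(\mathcal L)\ge N$.

*Proof.* By (T1) and (T3), on some ball we can choose witnesses $\Sigma_1,\dots,\Sigma_N$ for $N$ distinct planes as $C^1$ functions of $\Sigma'$. Each $v_j(\Sigma')=\mathcal L(\theta(\Sigma_j);\Sigma')$ is a critical value. Since $\theta(\Sigma_j)$ is critical, the chain rule gives $\nabla v_j=A(\theta(\Sigma_j))$. These gradients are distinct by Lemma 2.2(b). So each set $\{v_i=v_j\}$ with $i\ne j$ is nowhere dense. ∎

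## 3 Loss Landscapes

We use the conventions $0^0=1$ and $\binom ak=0$ for $a<k$.

**Theorem 3.1 (Saddle Theorem).** Let $\mathcal L$ be a PCA loss with $p$ parameters and excess $q$. For all integers $0\le r\le m-k$ and $\rho\ge0$ with $(\rho+1)r\ge2q$,
$$N(\mathcal L)\ge\binom{m-r}{k}\frac{k^k(2\rho)^{2\rho}}{(k+2\rho)^{k+2\rho}}.\tag{1}$$
In particular,
$$N(\mathcal L)\ge\left(\frac{m^2}{45p}\right)^k\qquad\text{and}\qquad N(\mathcal L)\ge\binom{m-2q}{k}.\tag{2}$$

Counting dimensions would let us intersect only about $m^2/p$ flats. Instead, we find a region of data on which each index set is inherited either everywhere or nowhere. We can then reach this region along one flat at a time.

Fix $r$ and $\rho$ as in the theorem, and put $n=m-r$ and $[n]=\{1,\dots,n\}$.

### 3.1 Constraints of low rank

For $\Sigma\in\Omega_0$ and $V=V(\Sigma)$, let $\mathcal Y(\Sigma)$ be the orthogonal complement of $\mathbb S(V^\perp)\cap\ker\nabla^2F(\Sigma)$ within $\mathbb S(V^\perp)$. Its elements are the constraints that a perturbation supported on $V^\perp$ must satisfy to stay in the flat. The flat has codimension at most $q$ in $\mathbb S(V)\oplus\mathbb S(V^\perp)$, so $\dim\mathcal Y(\Sigma)\le q$.

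Let $\mathcal P$ be the closure of the set of pairs $(V(\Sigma),\mathcal Y(\Sigma))$ in the corresponding products of Grassmannians. Each pair is a tame function of the slope, so $\dim\mathcal P\le p$ by (T2).

Consider orthogonal subspaces $V,W$ of dimensions $k$ and $n-k$. Call $(V,W)$ *regular* if, whenever $(V,\mathcal Y)\in\mathcal P$, every matrix in $\mathcal Y\cap\mathbb S(W)$ has rank at most $\rho$.

**Lemma 3.2.** Regular pairs are dense.

*Proof.* Fix $j>\rho$. Consider the tuples consisting of a pair $(V,\mathcal Y)\in\mathcal P$, a matrix $Y\in\mathcal Y$ of norm one and rank $j$, and an $(n-k)$-plane $W\subset V^\perp$ containing the range of $Y$. They form a tame set of dimension at most
$$p+(q-1)+(n-k-j)r.$$
The manifold of all pairs $(V,W)$ has dimension $(p-q)+(n-k)r$, which is strictly larger because $jr\ge2q$. By (T2), the irregular pairs are nowhere dense. ∎

### 3.2 Critical values

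For a sign vector $s\in\{\pm1\}^n$, consider the covariance matrices
$$\Sigma_s(z,\delta,\varepsilon)=I+U\operatorname{diag}\left(\varepsilon s_1\delta_1,\dots,\varepsilon s_n\delta_n,-\beta_1,\dots,-\beta_r\right)U^\top,\qquad z=(U,\beta).$$
Here $U$ ranges over a tame chart of $\mathrm{SO}(m)$, and
$$0<\beta_1<\dots<\beta_r<\beta_0,\qquad0<\delta_i<1,\qquad0<\varepsilon<\beta_0.$$
The constant $\beta_0$ is small enough that all these matrices lie in $\Omega$. We call the last $r$ directions the *buffer*. Write $u_i$ for the columns of $U$, and $U_{\mathcal I}$ for the span of those indexed by $\mathcal I$.

For each $s$ and each $k$-subset $\mathcal I\subset[n]$, the following are tame conditions on $(z,\delta,\varepsilon)$:

1. $\Sigma_s\in\Omega_0$.
2. The pair $(U_{\mathcal I},U_{[n]\setminus\mathcal I})$ is regular.
3. $\Sigma_s$ inherits $U_{\mathcal I}$.

By (T4), each has a constant truth value on some nonempty open cell
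$$\mathcal D=\left\{z\in\mathcal Z_0,\quad0<\delta_i<\eta_i(z,\delta_1,\dots,\delta_{i-1}),\quad0<\varepsilon<\eta_{n+1}(z,\delta)\right\},$$
where the $\eta_i$ are continuous and positive. Let $\mathcal D'$ be the projection of $\mathcal D$ that forgets $\varepsilon$.

The map $\Sigma_s$ is open wherever its eigenvalues are distinct, so condition 1 holds throughout $\mathcal D$. The map $U\mapsto(U_{\mathcal I},U_{[n]\setminus\mathcal I})$ is open, so condition 2 also holds throughout. The next proposition, proved in Appendix A, shows that condition 3 is guaranteed by a few of the signs.

**Proposition 3.3.** For each $k$-subset $\mathcal I\subset[n]$ there is a set $T_{\mathcal I}\subset[n]\setminus\mathcal I$ of size at most $2\rho$ with the following property. If $s=+1$ on $\mathcal I$ and $s=-1$ on $T_{\mathcal I}$, then $\Sigma_s$ inherits $U_{\mathcal I}$ throughout $\mathcal D$.

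*Proof of Theorem 3.1.* Choose the signs independently, each positive with probability $\alpha=k/(k+2\rho)$. For each $\mathcal I$, the hypothesis of Proposition 3.3 holds with probability at least $\alpha^k(1-\alpha)^{2\rho}$. So some $s$ satisfies it for at least $\binom nk\alpha^k(1-\alpha)^{2\rho}$ sets $\mathcal I$. Applying Lemma 2.3 to the open set $\Sigma_s(\mathcal D)$ gives (1).

The second bound in (2), when nonzero, is the case $r=2q$, $\rho=0$.

For the first bound we may assume $m^2>45p$. Since $p\ge m-1$, this forces $m\ge44$. Take $r=\lceil m/2\rceil$ and $\rho=\lfloor4q/m\rfloor$. Then $n\ge43m/88$ and
$$k+2\rho\le k+8q/m\le8p/m.$$
Using $\binom nk\ge(n/k)^k$ and $(1-\alpha)^{2\rho}\ge e^{-k}$, we obtain
$$N(\mathcal L)\ge\left(\frac{n}{e(k+2\rho)}\right)^k\ge\left(\frac{43\,m^2}{704\,e\,p}\right)^k\ge\left(\frac{m^2}{45p}\right)^k.\qquad∎$$

### 3.3 Local curvature

On the Grassmannian, the reconstruction error has
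$$d_{\mathcal I}=\sum_{j=1}^k(i_j-j)$$
descending directions at the principal subspace with eigenvalue indices $\mathcal I=\{i_1<\dots<i_k\}$ (Kunin et al., 2019). Inherited critical points have at least as many.

**Theorem 3.4 (Index Theorem).** Let $\Sigma\in\Omega_0$, and let $\Sigma'\in E(\Sigma)$ have distinct eigenvalues. Suppose $V=V(\Sigma)$ is the principal subspace of $\Sigma'$ with indices $\mathcal I$. Then the Hessian of $\mathcal L(\cdot\,;\Sigma')$ at $\theta(\Sigma)$ has at least $d_{\mathcal I}$ negative eigenvalues.

Only the top subspace has $d_{\mathcal I}=0$. So all but at most one of the critical values that we count are attained at strict saddles, meaning critical points with a direction of negative curvature.

*Proof.* For $\Lambda$ near $\Sigma$, put $\Gamma(\Lambda)=-\nabla^2F(\Lambda)\succeq0$ and
$$g(\Lambda)=\mathcal L(\theta(\Lambda);\Sigma')=F(\Lambda)+\langle\nabla F(\Lambda),\Sigma'-\Lambda\rangle.$$
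Since $\theta(\Sigma)$ is critical, $\nabla^2g(\Sigma)$ is a pullback of the Hessian in question. It suffices to bound its index.

Let $\Phi(\Lambda)$ be $\Lambda$ plus the orthogonal projection of $\Sigma'-\Sigma$ onto $\ker\Gamma(\Lambda)$. This is a $C^1$ map with $\Phi(\Sigma)=\Sigma'$, and
$$\nabla g(\Lambda)=\Gamma(\Lambda)(\Lambda-\Sigma')=\Gamma(\Lambda)(\Phi(\Lambda)-\Sigma').$$
Hence $\nabla^2g=\Gamma\,D\Phi$ at $\Sigma$.

Let $\mathcal O\subset\mathbb S$ consist of the matrices that are off-diagonal with respect to $V\oplus V^\perp$. Identify them with their upper right blocks, and let $\Pi$ be the orthogonal projection onto $\mathcal O$. A block-diagonal matrix $\operatorname{diag}(M_1,M_2)$ defines a self-adjoint operator $Z\mapsto M_1Z-ZM_2$ on $\mathcal O$. Let $S$ and $S'$ be the operators defined by $\Sigma$ and $\Sigma'$. Their eigenvalues are the differences between an eigenvalue on $V$ and one on $V^\perp$. So $S\succ0$, and $S'$ has index $d_{\mathcal I}$.

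By Lemma 2.2(c), both $\Lambda$ and $\Phi(\Lambda)$ commute with the projector $P(\Lambda)$ onto $V(\Lambda)$. Differentiating these two relations at $\Sigma$ gives $\Pi=S\,DP$ and $\Pi\,D\Phi=S'DP$. Therefore $\Pi\,D\Phi=S'S^{-1}\Pi$.

Lemma 2.2(c) also gives $\mathcal O\perp\ker\Gamma$. So $G=\Pi\,\Gamma^+|_{\mathcal O}$ is positive definite, where $\Gamma^+$ is the pseudoinverse. For $B,B'\in\mathcal O$,
$$\nabla^2g(\Gamma^+B',\Gamma^+B)=\langle B',MB\rangle,\qquad M=S'S^{-1}G.$$
Thus $M$ is symmetric and $MG^{-1}=S'S^{-1}$. Multiplying a symmetric matrix by a positive definite one preserves the number of negative eigenvalues. Hence $M$ has index $d_{\mathcal I}$. ∎

## 4 Symmetry

Call a PCA loss *invariant* if $F(O\Sigma O^\top)=F(\Sigma)$ whenever $O$ is orthogonal and both matrices lie in $\Omega$. This holds for LAEs of any depth and width whose regularizer is unchanged by rotating the input and output together.

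**Theorem 4.1 (Symmetry Theorem).** An invariant PCA loss with $p$ parameters satisfies
$$N(\mathcal L)\ge\binom{m-2d}{k},\qquad d=\lfloor2p/m\rfloor.$$

The proof is in Appendix A. For $p=2mk$ the bound is $\binom{m-8k}{k}$, which is a $1-o(1)$ fraction of the count for the LAE when $k=o(\sqrt m)$.

Without invariance one can do better. Weight decay discards the principal directions with eigenvalues below $\lambda$. The loss below learns a safe threshold of this kind from a corner of $\Sigma$. It estimates that corner with a Bregman term, a device from joint elicitation (Fissler and Ziegel, 2016).

**Proposition 4.2.** For $k\le h<m$, there is a PCA loss with $mk+h(h+1)/2$ parameters and
$$N(\mathcal L)\le\sum_{\ell\le k}\binom{m-h+k-1}{\ell}.$$

*Proof.* Take $\Omega$ bounded and $C>2\sup_\Omega\operatorname{tr}\Sigma$. The parameters are a matrix $W\in\mathbb R^{m\times k}$ with $2\|W\|_F^2<C$ and a symmetric $h\times h$ matrix $S$ with distinct eigenvalues. The readout is the column span of $W$, or a fixed plane if $W$ is rank deficient.

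Let $f_j(S)$ be the sum of the $j$ largest eigenvalues of $S$. The function
$$\psi_W=\left(C-2\|W\|_F^2\right)f_k+2\|W\|_F^2\,f_{k-1}$$
is convex and positively homogeneous, and it is smooth on our domain. With $\Sigma_{11}$ the leading $h\times h$ block of $\Sigma$, define
$$\mathcal L=\|S\|_F^2-\langle2S+\nabla\psi_W(S),\Sigma_{11}\rangle-2\operatorname{tr}(W^\top\Sigma W)+\|W^\top W\|_F^2.$$

For generic $\Sigma$, the eigenvalues of $\Sigma_{11}$ and $\Sigma$ are all distinct. Homogeneity gives $\nabla^2\psi_W(S)S=0$, so
$$\nabla_S\mathcal L=\left(2+\nabla^2\psi_W(S)\right)(S-\Sigma_{11}).$$
Hence $S=\Sigma_{11}$ at every critical point. This is also the global minimizer in $S$, because $\langle\nabla\psi_W(S),\Sigma_{11}\rangle\le\psi_W(\Sigma_{11})$ with equality at $S=\Sigma_{11}$.

At $S=\Sigma_{11}$, the loss is a constant plus $\|WW^\top-(\Sigma-\tau I)\|_F^2$, where $\tau$ is the $k$th largest eigenvalue of $\Sigma_{11}$. Its critical points satisfy $(\Sigma-\tau I)W=WW^\top W$. So $WW^\top$ is a sum of at most $k$ terms $(\mu_i-\tau)u_iu_i^\top$, where $(\mu_i,u_i)$ are eigenpairs of $\Sigma$ with $\mu_i>\tau$.

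Cauchy interlacing gives $\mu_k>\tau>\mu_{m-h+k}$. The first inequality shows that every minimizer has column span $V(\Sigma)$; these minimizers lie in the domain by the choice of $C$. The second gives the count. ∎

The choice $h=\lfloor\sqrt{2mk}\rfloor-1$ uses no more parameters than the LAE. For $k=1$ it gives $N(\mathcal L)\le m-\lfloor\sqrt{2m}\rfloor+2$, so Theorem 4.1 fails without invariance when $m$ is large. For $m=200k$ it gives
$$N(\mathcal L)\le(k+1)\binom{181k}{k}\le(k+1)(0.905)^k\binom mk.$$
So any general lower bound at the size of the LAE must lose a factor exponential in $k$.

## 5 Implications

### 5.1 Parameters and saddles

Reconstruction error in one affine chart of the Grassmannian is a PCA loss with $k(m-k)$ parameters and $N(\mathcal L)=\binom mk$. Adding unused parameters does not change this. The smallest possible value of $N(\mathcal L)$ therefore obeys the following bounds.

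| Parameters $p$ | At least | At most |
|---|---|---|
| $k(m-k)$ | $\binom mk$ | $\binom mk$ |
| $2mk$ | $(m/90k)^k$ | $(em/k)^k$ |
| $2mk$, invariant | $\binom{m-8k}{k}$ | $\binom mk$ |
| $k(m-k)\le p\le m^2/90$ | $2^k$ | $\binom mk$ |
| $m(m+1)/2$ | $1$ | $1$ |

In particular, a loss with fewer than $2^k$ critical values needs as many parameters as the full covariance matrix, up to a constant factor.

### 5.2 Limitations

Our bounds concern worst-case data. The data we construct depend on the loss and have closely spaced eigenvalues. The bounds cannot hold for all data, since the loss of Proposition 4.2 has at most $2^k$ critical values when $\tau>\mu_{k+1}$. They also do not imply slow training, since strict saddles can be escaped.

The proofs do not cover losses whose minima lie at points of nondifferentiability. When $p$ is far from both $mk$ and $m^2$, we do not know whether a non-invariant loss can come close to $(m^2/p)^k$.

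## 6 Conclusion

Kunin et al. explained the saddles of the linear autoencoder through the topology of the Grassmannian. We have shown that a comparable number appear in every smooth, tame model of the same size that learns PCA, even when the topology of its parameter space forces none. They arise because such a model has too few stationarity equations to detect that other directions have overtaken the ones it learned.

## Appendix A: Deferred Proofs

Fix a closed ball $\mathcal B\subset\mathcal Z_0$ with center $z=(U,\beta)$. Both main proofs use the following property of the cell.

**(R)** For every $C\ge1$ there are arbitrarily long finite sequences of positive numbers $t_1,t_2,\dots$ with $t_{i+1}<t_i/C$, such that every $n$-term subsequence $\delta$ satisfies
$$\mathcal B\times\prod_{i=1}^n[\delta_i/C,\,C\delta_i]\subset\mathcal D'.$$

To see this, choose the $t_i$ in turn. Each must satisfy finitely many upper bounds, and these are positive because the $\eta_j$ have positive minima on compact sets.

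**Proof of Proposition 3.3.** It suffices to find, for each admissible $s$, one point of $\mathcal D$ at which $\Sigma_s$ inherits $U_{\mathcal I}$.

Work in the basis $u_1,\dots,u_m$. Put $\mathcal J=[n]\setminus\mathcal I$, $V=U_{\mathcal I}$ and $W=U_{\mathcal J}$. Let $s^\circ$ equal $+1$ on $\mathcal I$ and $-1$ on $\mathcal J$.

*Step 1: moving along a flat.* Fix $\delta$ with $(z,\delta)\in\mathcal D'$. For small $\varepsilon$, the matrix $\Sigma_\varepsilon=\Sigma_{s^\circ}(z,\delta,\varepsilon)$ lies in $\Omega_0$ and has top subspace $V$. Along some sequence $\varepsilon\to0$, the spaces $\mathcal Y(\Sigma_\varepsilon)$ have constant dimension and converge to a space $\mathcal Y$. Then $(V,\mathcal Y)\in\mathcal P$.

Since $(V,W)$ is regular, Lemma A.1 gives a subspace $R(\delta)\subset W$ of dimension at most $\rho$ such that
$$Z\in\mathbb S(W),\quad Z\,R(\delta)=0\quad\Longrightarrow\quad Z\perp\mathcal Y\cap\mathbb S(W).$$
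Fix such a $Z$. Taking orthogonal complements within $\mathbb S(V^\perp)$, we have $Z\in\mathcal Y^\perp+\mathbb S(W)^\perp$. So some $\Delta\in\mathcal Y^\perp$ has $W$-block equal to $Z$. Its other nonzero entries lie in the rows and columns of the buffer.

Let $\Delta_\varepsilon$ be the projection of $\Delta$ onto $\mathcal Y(\Sigma_\varepsilon)^\perp$. Then $\Delta_\varepsilon\to\Delta$, and $\Sigma_\varepsilon+\varepsilon\Delta_\varepsilon$ lies in $E(\Sigma_\varepsilon)$. This matrix therefore inherits $V$.

Put $H=\sum_{i\le n}s_i^\circ\delta_iu_iu_i^\top$. Suppose $H+Z$ has a spectral decomposition
$$H+Z=\sum_{i\le n}s_i\delta_i'\,u_i'u_i'^\top\tag{3}$$
in which the numbers $s_i\delta_i'$ are distinct, $u_i'=u_i$ for $i\in\mathcal I$, and $(z',\delta')\in\mathcal D'$. Here $z'=(U',\beta)$, and $U'$ has columns $u_1',\dots,u_n',u_{n+1},\dots,u_m$. By Lemma A.4,
$$\Sigma_\varepsilon+\varepsilon\Delta_\varepsilon=\Sigma_s(z_\varepsilon,\delta_\varepsilon,\varepsilon)\qquad\text{with }(z_\varepsilon,\delta_\varepsilon)\to(z',\delta').$$
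The eigenvectors indexed by $\mathcal I$ are unchanged, because $\Delta_\varepsilon\in\mathbb S(V^\perp)$. Since $\mathcal D'$ is open and $\eta_{n+1}$ is continuous and positive, $(z_\varepsilon,\delta_\varepsilon,\varepsilon)\in\mathcal D$ for small $\varepsilon$. This is the point we need. It remains to arrange (3).

*Step 2: changing the signs.* For $\nu=1,2,\dots$, let $\delta^\nu$ be an $n$-term sequence given by (R) with $C=\nu$. Let $K_\nu=\operatorname{diag}\big(\sqrt{\delta_j^\nu}\big)_{j\in\mathcal J}$, acting on $W$. After passing to a subsequence, the spaces $K_\nu R(\delta^\nu)$ converge to a subspace $R\subset W$ of dimension at most $\rho$.

Let $T_{\mathcal I}\subset\mathcal J$ be the set that Lemma A.2 assigns to $R$. Take any $s$ equal to $+1$ on $\mathcal I$ and $-1$ on $T_{\mathcal I}$. That lemma gives a symmetric matrix $M$ on $W$ with $(M+I)R=0$, whose pivots $c_j$ have signs $s_j$.

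Let $P_\nu$ be the projector onto the orthogonal complement of $K_\nu R(\delta^\nu)$ in $W$, and set
$$Z_\nu=K_\nu P_\nu(M+I)P_\nu K_\nu.$$
Then $Z_\nu R(\delta^\nu)=0$. With $\delta=\delta^\nu$, the restriction of $H+Z_\nu$ to $W$ is $K_\nu M_\nu K_\nu$, where
$$M_\nu=-I+P_\nu(M+I)P_\nu\longrightarrow M.$$
By Lemma A.3, this restriction has eigenvalues $(c_j+o(1))\delta_j^\nu$ and eigenvectors tending to $u_j$. On $V$ the eigenpairs remain $(\delta_i^\nu,u_i)$.

So for large $\nu$, the eigenvalues are distinct and have signs $s$. Moreover $z'\in\mathcal B$ and $\delta_i'\in[\delta_i^\nu/\nu,\nu\delta_i^\nu]$ for all $i$. By (R), $(z',\delta')\in\mathcal D'$, which gives (3). ∎

**Proof of Theorem 4.1.** We may assume $m-2d\ge k$. Note that $d\ge k$, since $p\ge k(m-k)\ge km/2$.

Let $a$ be the slope at $\Sigma\in\Omega_0$. By invariance, $a$ commutes with $\Sigma$, and the slope at any conjugate $O\Sigma O^\top\in\Omega_0$ is $OaO^\top$. So the conjugacy orbit of $a$ has dimension at most $p$. If $a$ has eigenvalue multiplicities $m_i$, this gives
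$$p\ge\tfrac12\Big(m^2-\sum_im_i^2\Big)\ge\tfrac12m\big(m-\max_im_i\big).$$
Hence $a$ has an eigenspace $Q$ of dimension at least $m-d>k$. It is spanned by eigenvectors of $\Sigma$.

Let $u,v\in Q$ be two of these eigenvectors. Small rotations in their plane fix $a$, so by Lemma 2.2(b) they move $\Sigma$ along a circular arc inside $E(\Sigma)$. The flat therefore contains the directions $uu^\top-vv^\top$ and $uv^\top+vu^\top$. By Lemma 2.2(c), the second direction forces $u$ and $v$ to lie both in $V(\Sigma)$ or both in $V(\Sigma)^\perp$. Since $\dim Q>k$, we get $Q\perp V(\Sigma)$. The first direction shows that we may change the eigenvalues of $\Sigma$ on $Q$ in any way that preserves their sum, without leaving the flat.

Now construct $\mathcal D$ with $r=d+1$, omitting condition 2. Write $\Sigma_+$ for $\Sigma_s$ with all signs positive. Add the conditions that $\Sigma_+$ stays in $\Omega_0$ under each permutation of $\delta$. These hold throughout $\mathcal D$ for the same reason as condition 1.

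Take $t_1>\dots>t_{n^2+n}$ from (R), and put $\delta_i=t_{in}$. Along some sequence $\varepsilon\to0$, the space $Q$ for $\Sigma_+(z,\delta,\varepsilon)$ is spanned by a fixed set of columns of $U$. It contains a buffer column, since $r>d$. The set $T=\{i\le n:u_i\notin Q\}$ contains $[k]$ and has size at most $d$.

Let $\mathcal I$ be any $k$-subset of $[m-2d]$. Then $\max\mathcal I-k\le n-|T|$. So there is an $n$-term subsequence $\delta'$ of $t$ that contains every $\delta_i$ with $i\in T$ and has $\delta_1,\dots,\delta_k$ in the positions $\mathcal I$. To build it, insert the required numbers of unused terms just before each of $\delta_1,\dots,\delta_k$, and take the remaining terms from below $\delta_n$.

Permute $\delta$ so that each $\delta_i$ with $i\in T$ occupies its position in $\delta'$. This conjugates $\Sigma_+(z,\delta,\varepsilon)$ and its slope, and the new top subspace is $U_{\mathcal I}$. Now change the eigenvalues on the conjugated space $Q$ so that the permuted $\delta$ becomes $\delta'$. Preserve their sum by an $O(\varepsilon)$ change to one buffer eigenvalue.

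The result is $\Sigma_+(z_\varepsilon,\delta',\varepsilon)$ with $z_\varepsilon\to z$, and it inherits $U_{\mathcal I}$. For small $\varepsilon$ its parameters lie in $\mathcal D$. So $\Sigma_+$ inherits each such $U_{\mathcal I}$ throughout $\mathcal D$, and Lemma 2.3 completes the proof. ∎

**Lemma A.1.** Let $\mathcal Y$ be a linear space of symmetric matrices of rank at most $\rho$, and let $R$ be the range of an element of maximal rank. Then every symmetric $Z$ with $ZR=0$ is orthogonal to $\mathcal Y$.

*Proof.* Write that element as $\operatorname{diag}(Y_0,0)$ with respect to $R\oplus R^\perp$, and let $Y\in\mathcal Y$. By maximality of the rank, the Schur complement
$$tY_{22}-t^2Y_{21}(Y_0+tY_{11})^{-1}Y_{12}$$
vanishes for all small $t$. Hence $Y_{22}=0$. The matrix $Z$ is supported on this block. ∎

If the leading principal minors $D_1,D_2,\dots$ of a matrix are nonzero, its *pivots* are the ratios $D_j/D_{j-1}$, with $D_0=1$.

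**Lemma A.2.** For every subspace $R\subset\mathbb R^l$ there is a set $T\subset[l]$ of size at most $2\dim R$ with the following property. For every $s\in\{\pm1\}^l$ equal to $-1$ on $T$, some symmetric $M$ with $(M+I)R=0$ has pivots of signs $s$.

*Proof.* Say that a nonzero vector *ends at* its last nonzero coordinate. The vectors of a $j$-dimensional subspace end at exactly $j$ positions. Let $T_1$ be the set of positions at which vectors of $R$ end, and let $T_2$ be the set at which no vector of $R^\perp$ ends. Both have size $\dim R$. Put $T=T_1\cup T_2$.

Choose a basis $y_1,\dots,y_l$ in which $y_i$ ends at $i$ with entry $1$. Take $y_i\in R$ for $i\in T_1$, take $y_i\in R^\perp$ for $i\notin T$, and take $y_i=e_i$ otherwise. Define $M$ by
$$y_i^\top My_j=\begin{cases}-y_i^\top y_j&i,j\in T,\\ s_i&i=j\notin T,\\ 0&\text{otherwise.}\end{cases}$$
For $i\in T_1$ we have $y_i^\top(M+I)y_j=0$ for every $j$. These $y_i$ span $R$, so $(M+I)R=0$.

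The change of basis is unit upper triangular, so it preserves leading principal minors. In the new basis, $M$ is the direct sum of a negative definite block on $T$ and the diagonal entries $s_i$ off $T$. Its pivots therefore have signs $s$. ∎

**Lemma A.3.** Let $M_\nu\to M$ be symmetric matrices, where $M$ has pivots $c_j$. Let $K_\nu=\operatorname{diag}\big(\sqrt{\delta_j^\nu}\big)$ with $\delta_{j+1}^\nu/\delta_j^\nu\to0$. Then $K_\nu M_\nu K_\nu$ has eigenvalues $(c_j+o(1))\delta_j^\nu$, with unit eigenvectors tending to $e_j$.

*Proof.* Put $\omega=e_1\wedge\dots\wedge e_j$. The $j$th exterior powers satisfy $\wedge^jK_\nu/\sqrt{\delta_1^\nu\cdots\delta_j^\nu}\to\omega\omega^\top$. Hence
$$\frac{\wedge^j(K_\nu M_\nu K_\nu)}{\delta_1^\nu\cdots\delta_j^\nu}\longrightarrow c_1\cdots c_j\,\omega\omega^\top.$$
So the product of the $j$ eigenvalues of largest modulus is asymptotic to $\prod_{i\le j}c_i\delta_i^\nu$, and the span of their eigenvectors tends to that of $e_1,\dots,e_j$. Comparing $j$ with $j-1$ gives the claim. ∎

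**Lemma A.4.** Let the symmetric matrix $\Sigma_0$ have eigenspace $Q$ for the eigenvalue $1$, with all other eigenvalues simple. Let $B_\varepsilon\to B$ be symmetric, and suppose the compression of $B$ to $Q$ has distinct eigenvalues $h_i$ with eigenvectors $v_i$. Then, as $\varepsilon\to0$, the matrix $\Sigma_0+\varepsilon B_\varepsilon$ has eigenvalues $1+\varepsilon(h_i+o(1))$ with eigenvectors tending to $v_i$. Its other eigenpairs tend to those of $\Sigma_0$.

*Proof.* This is first-order perturbation theory. Simple eigenpairs vary continuously. By Weyl's inequality, the remaining eigenvalues have the form $1+\varepsilon h$ with $h$ bounded, and their unit eigenvectors $v$ approach $Q$. Projecting the eigenvalue equation onto $Q$ gives $P_QB_\varepsilon v=hP_Qv$. So every subsequential limit of these eigenvectors is an orthonormal eigenbasis of the compression. ∎

## Appendix B: Tame Sets

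We use the following facts from van den Dries (1998, Chapters 1, 3, 4, 6 and 7). Grassmannians are regarded as sets of projection matrices.

**(T1)** Sets and maps defined from tame ones by first-order formulas are tame. Every tame family of nonempty sets has a tame selection.

**(T2)** The dimension of a tame set does not increase under closure or under tame maps. If a tame map has fibers of dimension at most $j$, then the dimension of its domain is at most $j$ plus that of its image. For a tame subset of a tame manifold, having lower dimension, having empty interior and being nowhere dense are equivalent.

**(T3)** A tame map on an open set is $C^3$ on a dense open tame subset.

**(T4)** Let $\mathcal Z$ be a nonempty tame open set. Given finitely many tame subsets of $\mathcal Z\times(0,\infty)^j$, there is an open set
$$\{(z,t):z\in\mathcal Z_0,\ 0<t_i<\eta_i(z,t_1,\dots,t_{i-1})\text{ for }i\le j\}$$
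that is contained in or disjoint from each of them. Here $\mathcal Z_0\subset\mathcal Z$ is nonempty and open, and the $\eta_i$ are continuous and positive.

To obtain (T4), take a cylindrical cell decomposition compatible with the given sets, with $\mathcal Z\times\mathbb R^j$ and with the hyperplanes $t_i=0$. Start from an open cell in $\mathcal Z$, and at each stage select the band directly above $t_i=0$.

## References

- Alexander, J. C. (1971). Morse functions on Grassmannians. *Illinois J. Math.* 15.
- Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks* 2.
- Bao, X., Lucas, J., Sachdeva, S. and Grosse, R. (2020). Regularized linear autoencoders recover the principal components, eventually. *NeurIPS*.
- Boumal, N., Voroninski, V. and Bandeira, A. (2016). The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*.
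- Drusvyatskiy, D., Lee, H.-L. and Thomas, R. (2015). Counting real critical points of the distance to orthogonally invariant matrix sets. arXiv:1502.02074.
- Finocchiaro, J., Frongillo, R. and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.
- Fissler, T. and Ziegel, J. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* 44.
- Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37.
- Friedman, H. and Hoşten, S. (2025). Grassmann and flag varieties in linear algebra, optimization, and statistics: an algebraic perspective. arXiv:2505.15969.
- Frongillo, R. (2022). Quantum information elicitation. arXiv:2203.07469.
- Kunin, D., Bloom, J. M., Goeva, A. and Seed, C. (2019). Loss landscapes of regularized linear autoencoders. *ICML*.
- Levin, E., Kileel, J. and Boumal, N. (2022). The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.
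- Oftadeh, R., Shen, J., Wang, Z. and Shell, D. (2020). Eliminating the invariance on the loss landscape of linear autoencoders. *ICML*.
- Ramaswamy, H. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *JMLR* 17.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
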